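# A Short Analysis of Primal-Dual Policy Optimization for Linear Mixture CMDPs with Adversarial Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the guarantees of Yu, Bae, and Lee for PD-POWERS, an algorithm for linear mixture constrained Markov decision processes (CMDPs) with adversarial rewards. The algorithm and its parameters are unchanged. The proof rests on two observations. First, one potential inequality controls both the regret and the dual variable. Second, optimism alone bounds the expected total variance of the *estimated* value functions by $H^2$ per episode, where $H$ is the horizon. The conclusion is also stronger. For $K$ episodes and Slater constant $\gamma$, the term $H^5\sqrt K/\gamma^2$ in the regret becomes $H^3\sqrt K$, and the term $H^3\sqrt K/\gamma$ in the constraint violation becomes $H^2\sqrt K/\gamma$.

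## I. Introduction

This paper concerns online learning in CMDPs, where an agent seeks a policy $\pi$ that solves

$$\max_\pi\ V^{r,\pi}\quad\text{subject to}\quad V^{g,\pi}\ge b.$$

Here $V^{r,\pi}$ and $V^{g,\pi}$ are the expected totals of a reward $r$ and a constraint function $g$ over $H$ steps. In our setting the reward changes adversarially between episodes, and the transition kernel is an unknown linear combination of $d$ known features.

Yu, Bae, and Lee [1] introduced PD-POWERS for this problem. Their main theorem assumes the Slater condition and $K\ge\max\{2H,H^2,d^3H^3\}$. It states that, with probability at least $1-6\delta$,

$$
\begin{aligned}
\mathrm{Reg}(K)&=\widetilde O\big(\sqrt{dH^4K}+\sqrt{d^2H^3K}+H^5\sqrt K/\gamma^2\big),\\
\mathrm{Vio}(K)&=\widetilde O\big(\sqrt{dH^4K}+\sqrt{d^2H^3K}+H^3\sqrt K/\gamma\big).
\end{aligned}\tag{1}
$$

The only earlier proof of (1) that we know is the one in [1]. It combines a multi-episode drift argument, a separate mirror descent analysis, and a recursion between estimation error and variance. Our contributions are the following.

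- We replace the drift and mirror descent analyses by one inequality (Lemma 3). At an optimal policy it bounds the regret, and at a Slater policy it bounds the dual variable.
- We replace the recursion by a telescoping sum, after which the estimation error follows from the Cauchy–Schwarz inequality (Lemma 2).
- We obtain (1) with smaller last terms and a weaker condition on $K$ (Theorem 1). The regret bound does not need the Slater condition.

No lemma of [1] is used. The general tools we need are Hoeffding's lemma and two facts about ridge regression. The latter two are quoted without proof in [1], and we prove them in Appendix G. Table I compares the two arguments.

**Table I.** Two analyses of the same algorithm.

| | Proof in [1] | This paper |
|---|---|---|
| Policy update | analyzed twice | analyzed once |
| Dual variable | a priori bound, windowed drift, hitting time | two-case induction |
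| Regret uses a dual bound | yes | no |
| Sum of variances | recursion with the estimation error | telescoping |
| Self-normalized bounds per step and signal | 3 | 2 |
| Further concentration arguments | 3 | 1 |
| Last regret term | $H^5\sqrt K/\gamma^2$ | $H^3\sqrt K$ |
| Last violation term | $H^3\sqrt K/\gamma$ | $H^2\sqrt K/\gamma$ |

### A. Additional Related Works

The individual devices below have precedents. Our contribution is to show that together they suffice for PD-POWERS.

Mahdavi, Jin, and Yang [2] used a quadratic dual regularizer to cancel the squared multiplier in the primal regret, and this is the mechanism of Lemma 3. The dual update of PD-POWERS comes from [3], where it serves a drift analysis in the style of [4], [5]. Adaptive regularizers produce a similar cancellation in [6], [7], which avoid the Slater condition altogether. Those papers study different algorithms, for convex optimization and linear CMDPs respectively, and do not imply (1). Lemma 4 is a potential-function version of the self-bounding argument for multipliers in [8].

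The estimator is due to Zhou, Gu, and Szepesvári [9], and was combined with policy optimization in [10]. Truncating the noise by an indicator, as in Lemma 1, follows [9], [11]. Telescoping squared values to bound variances appears in [12] and, in expectation, in [13, Lemma 5.1]. Comparing expected and realized sums of nonnegative variables is standard; see [14]. Appendix G uses the method of Pinelis [15], which was applied to self-normalized processes in [16].

## II. Problem Formulation

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|x\|_Z=\sqrt{x^\top Zx}$, and $[t]_+=\max\{t,0\}$. The projection of $t$ onto $[0,c]$ is $[t]_{[0,c]}$. We fix $\delta\in(0,1)$. The symbol $\widetilde O$ hides polylogarithmic factors in $H$, $K$, $|\mathcal A|$, $1+B$, and $1/\delta$.

**Finite-Horizon CMDP.** The state space $\mathcal S$ and action space $\mathcal A$ are finite. Every episode starts at $s_1$ and has $H$ steps, with unknown kernels $P_h$. The functions $g_h:\mathcal S\times\mathcal A\to[0,1]$ and the threshold $b\in[0,H]$ are known.

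Before episode $k\in[K]$, an adversary who may use the past selects rewards $r_h^k:\mathcal S\times\mathcal A\to[0,1]$. The agent runs a Markov policy $\pi^k$, generating $a_h^k\sim\pi_h^k(\cdot|s_h^k)$ and $s_{h+1}^k\sim P_h(\cdot|s_h^k,a_h^k)$. It then observes all of $r^k$.

We use $\mathbb E_\pi$ for the expectation over a fresh trajectory of $\pi$ from $s_1$, with all functions in the integrand held fixed. Inside $\mathbb E_\pi$, a function with step index $h$ is evaluated at $s_h$ or $(s_h,a_h)$. Thus the value of $\pi$ for a signal $\ell$ is $V^{\ell,\pi}=\mathbb E_\pi\sum_h\ell_h$.

Let $\pi^*$ maximize $\sum_kV^{r^k,\pi}$ among policies with $V^{g,\pi}\ge b$, a set assumed nonempty. Define

$$\mathrm{Reg}(K)=\sum_{k=1}^K\big(V^{r^k,\pi^*}-V^{r^k,\pi^k}\big),\qquad \mathrm{Vio}(K)=\Big[\sum_{k=1}^K\big(b-V^{g,\pi^k}\big)\Big]_+.$$

For $V:\mathcal S\to\mathbb R$, put $P_hV(s,a)=\sum_{s'}P_h(s'|s,a)V(s')$ and $\mathbb V_hV=P_hV^2-(P_hV)^2$.

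**Assumption 1 (Slater condition).** Some policy $\bar\pi$ has $V^{g,\bar\pi}\ge b+\gamma$ with $\gamma>0$.

Since values lie in $[0,H]$, necessarily $\gamma\le H$.

**Definition 1 (Linear Mixture CMDP).** The kernels have the form $P_h(s'|s,a)=\langle\phi(s'|s,a),\theta_h^*\rangle$, where $\phi$ is a known map into $\mathbb R^d$ and $\|\theta_h^*\|_2\le B$. The vector $\phi_V(s,a)=\sum_{s'}\phi(s'|s,a)V(s')$ has Euclidean norm at most $1$ whenever $V$ takes values in $[0,1]$.

We work in this model throughout, so $P_hV=\langle\phi_V,\theta_h^*\rangle$.

## III. The Algorithm

We recall PD-POWERS with the parameters of [1, Theorem 1]:

$$\lambda=\frac1{B^2},\qquad\alpha=\frac1{H^2\sqrt K},\qquad\eta=\frac1{H\sqrt K},\qquad\theta=\frac1K.\tag{2}$$

It starts from the uniform policy $\pi^1$ and $Y_1=0$. After episode $k$, it computes estimates $Q_{k,h}^\ell$ and $V_{k,h}^\ell$ for $\ell\in\{r,g\}$ and makes the two updates below. We abbreviate $\widehat V_k^\ell=V_{k,1}^\ell(s_1)$. For the analysis, the updates are also made after episode $K$.

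**Policy Optimization.** At every state,

$$\widetilde\pi_h^k=(1-\theta)\pi_h^k+\frac\theta{|\mathcal A|},\qquad \pi_h^{k+1}\propto\widetilde\pi_h^k\exp\big(\alpha(Q_{k,h}^r+Y_kQ_{k,h}^g)\big).\tag{3}$$

**Regularized Dual Update.**

$$Y_{k+1}=\Big[(1-\alpha\eta H^3)Y_k+\eta\big(b-\widehat V_k^g-\alpha H^3-2\theta H^2\big)\Big]_+.\tag{4}$$

**Parameter Estimation.** The same procedure runs separately for each $\ell$, so we drop that superscript. Let $\ell_h^k$ stand for $r_h^k$ or $g_h$. Starting from $V_{k,H+1}=0$, define for $h=H,\dots,1$ the functions

$$
\begin{aligned}
x_{k,h}&=\phi_{V_{k,h+1}},\qquad z_{k,h}=\phi_{V_{k,h+1}^2},\\
Q_{k,h}&=\Big[\ell_h^k+\langle\widehat\theta_{k,h},x_{k,h}\rangle+\widehat\beta_k\|x_{k,h}\|_{\widehat\Sigma_{k,h}^{-1}}\Big]_{[0,H-h+1]},\\
V_{k,h}(s)&=\textstyle\sum_a\pi_h^k(a|s)Q_{k,h}(s,a).
\end{aligned}\tag{5}
$$

The variance estimate, its offset, and the regression weight are

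$$
\begin{aligned}
\bar v_{k,h}&=\big[\langle\widetilde\theta_{k,h},z_{k,h}\rangle\big]_{[0,H^2]}-\big[\langle\widehat\theta_{k,h},x_{k,h}\rangle\big]_{[0,H]}^2,\\
E_{k,h}&=\min\Big\{H^2,\widetilde\beta_k\|z_{k,h}\|_{\widetilde\Sigma_{k,h}^{-1}}\Big\}+\min\Big\{H^2,2H\check\beta_k\|x_{k,h}\|_{\widehat\Sigma_{k,h}^{-1}}\Big\},\\
\bar\sigma_{k,h}^2&=\max\{H^2/d,\ \bar v_{k,h}+E_{k,h}\}.
\end{aligned}\tag{6}
$$

The algorithm evaluates (6) only at $(s_h^k,a_h^k)$. We regard these quantities as functions on all of $\mathcal S\times\mathcal A$.

Ridge regression on pairs $(p_\tau,y_\tau)_{\tau<k}$ returns the matrix $\Sigma=\lambda I+\sum_{\tau<k}p_\tau p_\tau^\top$ and the estimate $\Sigma^{-1}\sum_{\tau<k}p_\tau y_\tau$. The algorithm runs two such regressions, with $x_{\tau,h}$, $z_{\tau,h}$, and $\bar\sigma_{\tau,h}$ evaluated at $(s_h^\tau,a_h^\tau)$:

- $(\widehat\Sigma_{k,h},\widehat\theta_{k,h})$ uses $p_\tau=x_{\tau,h}/\bar\sigma_{\tau,h}$ and $y_\tau=V_{\tau,h+1}(s_{h+1}^\tau)/\bar\sigma_{\tau,h}$.
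- $(\widetilde\Sigma_{k,h},\widetilde\theta_{k,h})$ uses $p_\tau=z_{\tau,h}$ and $y_\tau=V_{\tau,h+1}^2(s_{h+1}^\tau)$.

With $\iota_k=\log(8Hk^2/\delta)$, the radii are

$$
\begin{aligned}
\widehat\beta_k&=8\sqrt{d\,\iota_k\log(1+k/\lambda)}+4\sqrt d\,\iota_k+\sqrt\lambda B,\\
\check\beta_k&=8d\sqrt{\iota_k\log(1+k/\lambda)}+4\sqrt d\,\iota_k+\sqrt\lambda B,\\
\widetilde\beta_k&=8H^2\sqrt{d\,\iota_k\log(1+kH^4/(d\lambda))}+4H^2\iota_k+\sqrt\lambda B.
\end{aligned}
$$

We describe the accuracy of the estimates through the Bellman residual and the true conditional variance,

$$\zeta_{k,h}=Q_{k,h}-\ell_h^k-P_hV_{k,h+1},\qquad v_{k,h}=\mathbb V_hV_{k,h+1}.$$

**Lemma 1.** There is an event $\mathcal E$ of probability at least $1-2\delta$ on which, for all $\ell,k,h$ and at all $(s,a)$,

$$|\bar v_{k,h}-v_{k,h}|\le E_{k,h},\qquad 0\le\zeta_{k,h}\le2\widehat\beta_k\|x_{k,h}\|_{\widehat\Sigma_{k,h}^{-1}}.$$

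## IV. Analysis

We state the theorem and then the three remaining lemmas behind it. Complete proofs are in the appendices.

**Theorem 1.** Let $K\ge\max\{2,H^2,d^3H\}$, and run PD-POWERS with the parameters (2). With probability at least $1-4\delta$,

$$\mathrm{Reg}(K)=\widetilde O\big(\sqrt{dH^4K}+\sqrt{d^2H^3K}+H^3\sqrt K\big).$$

Under Assumption 1, on the same event,

$$\mathrm{Vio}(K)=\widetilde O\big(\sqrt{dH^4K}+\sqrt{d^2H^3K}+H^2\sqrt K/\gamma\big).$$

This contains [1, Theorem 1]. The hypotheses there imply ours, and $H^3\le H^5/\gamma^2$ because $\gamma\le H$. The regret is now $\widetilde O(\sqrt{d^2H^3K})$ whenever $d\ge H^{3/2}$, while [1] requires $d=\widetilde\Omega(H^{7/2}/\gamma^2)$.

### A. Two Dependencies in the Earlier Analysis

In [1], the regret depends on the dual bound. The policy update costs about $\alpha H^3(1+Y_k)^2$ per episode, and this cost is controlled by first bounding $Y_k$. However, (4) contributes $-\alpha H^3Y_k^2$ to the increment of $Y_k^2/(2\eta)$. If the primal and dual inequalities are added first, this term absorbs the growth in $Y_k$.

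Also in [1], the variance bound depends on the estimation error. The variance of $V_{k,h+1}$ is compared with that of the true value function, which brings back the error being bounded, now at every step $h$. However, $\zeta_{k,h}\ge0$ makes $V_{k,h}(s_h)$ a supermartingale in $[0,H]$ under $\pi^k$. Its expected total variance is therefore at most $H^2$, however inaccurate the estimate is.

### B. Our Analysis

The second observation leads to the following bound on the estimation error.

**Lemma 2.** With probability at least $1-4\delta$, the event $\mathcal E$ holds and, for both $\ell\in\{r,g\}$,

$$\mathrm{Bias}^\ell:=\sum_{k=1}^K\big(\widehat V_k^\ell-V^{\ell^k,\pi^k}\big)=\widetilde O\big(\sqrt{dH^4K}+\sqrt{d^2H^3K}+d^{5/2}H^2\big).$$

To use the first observation, define for each policy $\pi$ the potential

$$\Phi_k^\pi=\Psi_k^\pi+\frac{Y_k^2}{2\eta},\qquad\Psi_k^\pi=\frac1\alpha\,\mathbb E_\pi\sum_{h=1}^H\log\frac1{\widetilde\pi_h^k(a_h|s_h)}.$$

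Since $\widetilde\pi^1$ is uniform and $\theta/|\mathcal A|\le\widetilde\pi_h^k\le1$,

$$\Phi_1^\pi=H^3\sqrt K\log|\mathcal A|,\qquad0\le\Psi_k^\pi\le H^3\sqrt K\log(|\mathcal A|K).\tag{7}$$

**Lemma 3.** Let $K\ge\max\{2,H^2\}$ and $\varepsilon=6H^3/\sqrt K$. On $\mathcal E$, for every policy $\pi$ and every $k\in[K]$,

$$\Phi_{k+1}^\pi-\Phi_k^\pi\le\widehat V_k^r-V^{r^k,\pi}-Y_k\big(V^{g,\pi}-b\big)+\varepsilon.$$

For $\pi=\pi^*$, the term containing $Y_k$ is nonpositive, and summing over $k$ bounds the regret up to $\mathrm{Bias}^r$. For $\pi=\bar\pi$, the right side is at most $H-\gamma Y_k+\varepsilon$. This yields the next lemma, which is needed only for the violation.

**Lemma 4.** Let $K\ge\max\{2,H^2\}$ and let Assumption 1 hold. On $\mathcal E$, for every $k\in[K+1]$,

$$Y_k\le Y_{\max}:=H/\gamma+H\sqrt{2\log(|\mathcal A|K)+14}.$$

## V. Limitations

As in [1], rewards are observed in full, the constraint function is known, and violations may cancel across episodes. The violation bound still needs the Slater condition. We do not claim that the terms $H^3\sqrt K$ and $H^2\sqrt K/\gamma$ are optimal.

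## VI. Conclusion

The guarantees of PD-POWERS follow from one potential inequality and a direct variance bound for optimistic value estimates. This argument also removes the Slater constant from the regret and saves a factor of $H$ in the $\gamma$-dependent part of the violation.

## Appendix A. Auxiliary Notions

**Filtration.** Let $\mathcal F_k$ be generated by the first $k-1$ trajectories and $r^1,\dots,r^k$. The policy $\pi^k$, the regression outputs with index $k$, and the functions in (5) and (6) are $\mathcal F_k$-measurable, since none of them uses the $k$th trajectory. Given $\mathcal F_k$, that trajectory has the law induced by $\pi^k$.

**Value difference.** For every policy $\pi$ and either signal $\ell$,

$$\widehat V_k^\ell-V^{\ell^k,\pi}=\mathbb E_\pi\sum_{h=1}^H\big(V_{k,h}-Q_{k,h}+\zeta_{k,h}\big).\tag{8}$$

Indeed, the summand equals $V_{k,h}-P_hV_{k,h+1}-\ell_h^k$, and its first two terms telescope in expectation. This is the identity of [17, Lemma 1].

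## Appendix B. Proof of Lemma 1

Fix $(\ell,h)$. If $y_\tau=\langle p_\tau,\theta_h^*\rangle+\xi_\tau$, the error of the ridge estimate is $\Sigma^{-1}(\sum_{\tau<k}p_\tau\xi_\tau-\lambda\theta_h^*)$. Its $\Sigma$-norm is therefore at most

$$\Big\|\sum_{\tau<k}p_\tau\xi_\tau\Big\|_{\Sigma^{-1}}+\sqrt\lambda B.\tag{9}$$

Let $\mathcal G_k$ be generated by $\mathcal F_k$ and the $k$th trajectory through $(s_h^k,a_h^k)$. In both regressions, the noise $\xi_k$ is centered given $\mathcal G_k$. Let $J_k$ be the $\mathcal G_k$-measurable indicator that $v_{k,h}\le\bar\sigma_{k,h}^2$ at $(s_h^k,a_h^k)$.

Apply Lemma 6(b) twice, each time with $\delta'=\delta/(2H)$:

1. For the unweighted regression, take $D=R=\nu=H^2$. By (9), $\|\widetilde\theta_{k,h}-\theta_h^*\|_{\widetilde\Sigma_{k,h}}\le\widetilde\beta_k$ for all $k$.
2. For the weighted regression, replace the noise by $J_k\xi_k$. Since $\bar\sigma_{k,h}\ge H/\sqrt d$, we may take $D=R=\sqrt d$, and the indicator allows $\nu=1$. By (9), $\|\widehat\theta_{k,h}-\theta_h^*\|_{\widehat\Sigma_{k,h}}\le\widehat\beta_k$ for every $k$ such that $J_\tau=1$ for all $\tau<k$.

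Let $\mathcal E$ be the event that both conclusions hold for all $2H$ pairs $(\ell,h)$. It has probability at least $1-2\delta$.

On $\mathcal E$, suppose that $J_\tau=1$ for all $\tau<k$, which is vacuous for $k=1$. Then both error bounds hold at $k$. We have

$$v_{k,h}=\langle\theta_h^*,z_{k,h}\rangle-\langle\theta_h^*,x_{k,h}\rangle^2,$$

and the two inner products lie in $[0,H^2]$ and $[0,H]$. Compare this with $\bar v_{k,h}$ term by term. Each difference is at most $H^2$, clipping is $1$-Lipschitz, and squaring is $2H$-Lipschitz on $[0,H]$. Hence Cauchy–Schwarz and $\widehat\beta_k\le\check\beta_k$ give $|\bar v_{k,h}-v_{k,h}|\le E_{k,h}$ everywhere. In particular $J_k=1$. By induction, these bounds hold for every $k$.

Finally, by Cauchy–Schwarz, the quantity clipped in (5) exceeds $\ell_h^k+P_hV_{k,h+1}$ by an amount between $0$ and $2\widehat\beta_k\|x_{k,h}\|_{\widehat\Sigma_{k,h}^{-1}}$. This remains true after clipping, because $\ell_h^k+P_hV_{k,h+1}\in[0,H-h+1]$. ∎

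## Appendix C. Proof of Lemma 2

Fix $\ell$. Put $L=\log(8H^4K^2(1+B^2)/\delta)$ and $\beta=13\sqrt d\,L$, so that

$$\widehat\beta_k\le\beta,\qquad\check\beta_k\le\sqrt d\,\beta,\qquad\widetilde\beta_k\le H^2\beta.$$

For a family $f=(f_{k,h})$ of functions on $\mathcal S\times\mathcal A$, let

$$\mu(f)=\sum_{k=1}^K\mathbb E_{\pi^k}\sum_{h=1}^Hf_{k,h}.$$

For each run of the algorithm, $\mu$ is a positive measure of mass $HK$. Taking $\pi=\pi^k$ in (8) shows that $\mathrm{Bias}^\ell=\mu(\zeta)$. We measure the uncertainty of both regressions by

$$u_{k,h}=\min\Big\{1,\ \|x_{k,h}/\bar\sigma_{k,h}\|^2_{\widehat\Sigma_{k,h}^{-1}}+\|z_{k,h}\|^2_{\widetilde\Sigma_{k,h}^{-1}}\Big\}.$$

**Step 1: $\mu(u)\le10dHL$ with probability at least $1-\delta$.** Let $X_k=\frac1H\sum_hu_{k,h}(s_h^k,a_h^k)\in[0,1]$ and $m_k=\mathbb E[X_k|\mathcal F_k]$. Then $\mu(u)=H\sum_km_k$. Lemma 6(a), applied to both regressions at each $h$, gives $\sum_kX_k\le4dL$.

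Since $e^{-t}\le1-t/2$ on $[0,1]$, we have $\mathbb E[e^{-X_k}|\mathcal F_k]\le e^{-m_k/2}$. Hence $\mathbb E\exp\sum_k(m_k/2-X_k)\le1$. By Markov's inequality, with probability at least $1-\delta$,

$$\sum_km_k\le2\sum_kX_k+2\log(1/\delta)\le10dL.$$

**Step 2: $\mu(v)\le H^2K$ on $\mathcal E$.** Lemma 1 gives $P_hV_{k,h+1}\le Q_{k,h}\le H$. Therefore

$$v_{k,h}=P_h(H-V_{k,h+1})^2-(H-P_hV_{k,h+1})^2\le P_h(H-V_{k,h+1})^2-(H-Q_{k,h})^2.$$

Since $V_{k,h}$ is the $\pi_h^k$-average of $Q_{k,h}$, Jensen's inequality yields

$$\mathbb E_{\pi^k}v_{k,h}\le\mathbb E_{\pi^k}(H-V_{k,h+1})^2-\mathbb E_{\pi^k}(H-V_{k,h})^2.$$

The sum over $h$ telescopes to at most $H^2$.

**Step 3: combining the bounds.** Drop the indices $(k,h)$, and recall that $H\le\sqrt d\,\bar\sigma$. On $\mathcal E$, we have pointwise

$$\zeta\le2\beta\bar\sigma\sqrt u,\qquad E\le3H\sqrt d\,\beta\bar\sigma\sqrt u.\tag{10}$$

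Where $u<1$, these follow from Lemma 1 and (6), since $\|x\|_{\widehat\Sigma^{-1}}\le\bar\sigma\sqrt u$ and $\|z\|_{\widetilde\Sigma^{-1}}\le\sqrt u$. Where $u=1$, they follow from $\zeta\le H$, $E\le2H^2$, and $\beta\ge\sqrt d$.

By Lemma 1, (10), and the AM–GM inequality,

$$\bar\sigma^2\le\frac{H^2}d+v+2E\le\frac{H^2}d+v+\frac{\bar\sigma^2}2+18dH^2\beta^2u.$$

Rearranging, integrating, and using Step 2 gives

$$\mu(\bar\sigma^2)\le2H^3K/d+2H^2K+36dH^2\beta^2\mu(u).$$

Now (10), Cauchy–Schwarz, and Step 1 imply

$$\mu(\zeta)\le2\beta\sqrt{\mu(u)\mu(\bar\sigma^2)}=O\Big(L^{3/2}\sqrt{dH^4K+d^2H^3K}+L^3d^{5/2}H^2\Big).$$

We used $\mathcal E$ and one event from Step 1 for each $\ell$, so the total failure probability is at most $4\delta$. ∎

## Appendix D. Proof of Lemma 3

Write $Y=Y_k$ and $\rho=H/\sqrt K\le1$. By (2),

$$\alpha H^3=\eta H^2=\rho,\qquad\theta H^2\le\rho,\qquad\theta H/\alpha=H^2\rho,\qquad\eta\rho=\theta\le\tfrac12.\tag{11}$$

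**Primal increment.** Fix $(h,s)$ and suppress them. The function $G=Q_k^r+YQ_k^g$ takes values in $[0,M]$, where $M=H(1+Y)$. By Lemma 5, the normalizer $N=\sum_a\widetilde\pi^k(a)e^{\alpha G(a)}$ in (3) satisfies

$$\frac{\log N}\alpha\le\langle\widetilde\pi^k,G\rangle+\frac{\alpha M^2}8\le\langle\pi^k,G\rangle+\theta M+\frac{\alpha M^2}8.$$

Also, $\widetilde\pi^{k+1}(a)\ge(1-\theta)\pi^{k+1}(a)\ge e^{-2\theta}\widetilde\pi^k(a)e^{\alpha G(a)}/N$. Consequently,

$$\frac1\alpha\log\frac{\widetilde\pi^k(a)}{\widetilde\pi^{k+1}(a)}\le\langle\pi^k,G\rangle-G(a)+\theta M+\frac{\alpha M^2}8+\frac{2\theta}\alpha.$$

Here $\langle\pi^k,G\rangle-G=(V_k^r-Q_k^r)+Y(V_k^g-Q_k^g)$. Sum over $h$, take $\mathbb E_\pi$, and apply (8) with $\zeta\ge0$ for both signals. By (11),

$$\Psi_{k+1}^\pi-\Psi_k^\pi\le\widehat V_k^r-V^{r^k,\pi}+Y\big(\widehat V_k^g-V^{g,\pi}\big)+\rho\Big(1+Y+\frac{(1+Y)^2}8+2H^2\Big).\tag{12}$$

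**Dual increment.** Let $\Delta=b-\widehat V_k^g\in[-H,H]$. Dropping the negative constants in (4) gives $0\le Y_{k+1}\le[Y+\eta(\Delta-\rho Y)]_+$. Squaring and using (11),

$$\frac{Y_{k+1}^2-Y^2}{2\eta}\le Y\Delta-\rho Y^2+\eta(H^2+\rho^2Y^2)\le Y\big(b-\widehat V_k^g\big)+\rho\Big(1-\frac{Y^2}2\Big).\tag{13}$$

Add (12) and (13). The terms $Y\widehat V_k^g$ cancel. Since $(1+Y)^2\le2+2Y^2$ and $Y-Y^2/4\le1$, the multiples of $\rho$ sum to at most

$$\rho\Big(2H^2+\frac94+Y-\frac{Y^2}4\Big)\le6H^2\rho=\varepsilon.$$

The argument is deterministic on $\mathcal E$, so it covers all policies simultaneously, including those chosen in hindsight. ∎

## Appendix E. Proof of Lemma 4

Write $\Phi_k=\Phi_k^{\bar\pi}$. Lemma 3 gives $\Phi_{k+1}\le\Phi_k+H-\gamma Y_k+\varepsilon$. Set

$$C=\frac{H^2}{2\eta\gamma^2}+H^3\sqrt K\log(|\mathcal A|K)+H.$$

If $Y_k\ge H/\gamma$, then $\Phi_{k+1}\le\Phi_k+\varepsilon$. Otherwise (7) gives $\Phi_k+H\le C$, so $\Phi_{k+1}\le C+\varepsilon$. Since $\Phi_1\le C$, induction shows that $\Phi_k\le C+(k-1)\varepsilon$ for all $k\in[K+1]$. Hence

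$$Y_k^2\le2\eta(C+K\varepsilon)\le H^2/\gamma^2+H^2\big(2\log(|\mathcal A|K)+14\big).$$

Taking square roots proves the lemma. ∎

## Appendix F. Proof of Theorem 1

Work on the event of Lemma 2. Since $K\ge d^3H$, we have $d^{5/2}H^2\le\sqrt{d^2H^3K}$. Both bias terms are therefore $\widetilde O(\sqrt{dH^4K}+\sqrt{d^2H^3K})$.

**Regret.** Sum Lemma 3 over $k$ with $\pi=\pi^*$. Using $V^{g,\pi^*}\ge b$, $\Phi_{K+1}^{\pi^*}\ge0$, and (7),

$$\mathrm{Reg}(K)=\sum_{k=1}^K\big(V^{r^k,\pi^*}-\widehat V_k^r\big)+\mathrm{Bias}^r\le H^3\sqrt K\,(\log|\mathcal A|+6)+\mathrm{Bias}^r.$$

**Violation.** By (4) and (11), $Y_{k+1}\ge(1-1/K)Y_k+\eta(b-\widehat V_k^g-3\rho)$. Summing over $k$ and applying Lemma 4,

$$\sum_{k=1}^K\big(b-\widehat V_k^g\big)\le\frac1\eta\Big(Y_{K+1}+\frac1K\sum_{k=1}^KY_k\Big)+3\rho K\le H\sqrt K\,(2Y_{\max}+3).$$

Adding $\mathrm{Bias}^g\ge0$ yields

$$\mathrm{Vio}(K)\le2H^2\sqrt K/\gamma+\widetilde O(H^2\sqrt K)+\mathrm{Bias}^g.$$

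The middle term is absorbed because $H^2\sqrt K\le\sqrt{dH^4K}$. ∎

## Appendix G. Auxiliary Lemmas

**Lemma 5 (Hoeffding's lemma [18]).** If a random variable $X$ takes values in $[0,M]$, then $\log\mathbb Ee^{\alpha X}\le\alpha\mathbb EX+\alpha^2M^2/8$ for every real $\alpha$.

**Lemma 6 ([19, Lemma 11] and [9, Theorem 4.1]).** Let $(\mathcal G_t)$ be a filtration, and let $\lambda,D,R,\nu>0$. Suppose that $p_t\in\mathbb R^d$ is $\mathcal G_t$-measurable with $\|p_t\|_2\le D$. Put

$$Z_t=\lambda I+\sum_{i\le t}p_ip_i^\top,\qquad\Gamma_t=d\log\Big(1+\frac{tD^2}{d\lambda}\Big).$$

(a) For every $t$, $\sum_{i\le t}\min\{1,\|p_i\|^2_{Z_{i-1}^{-1}}\}\le2\Gamma_t$.

(b) Suppose that $\xi_t$ is $\mathcal G_{t+1}$-measurable, with $|\xi_t|\le R$, $\mathbb E[\xi_t|\mathcal G_t]=0$, and $\mathbb E[\xi_t^2|\mathcal G_t]\le\nu^2$. Let $S_t=\sum_{i\le t}p_i\xi_i$ and $\delta'\in(0,1)$. With probability at least $1-\delta'$, for all $t\ge1$,

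$$\|S_t\|_{Z_t^{-1}}\le8\nu\sqrt{\Gamma_t\log(4t^2/\delta')}+4R\log(4t^2/\delta').$$

*Proof.* (a) Let $w_i=\|p_i\|^2_{Z_{i-1}^{-1}}$ and $q_i=\|p_i\|^2_{Z_i^{-1}}$. The rank-one update formulas give $q_i=w_i/(1+w_i)$ and $\det Z_i=(1+w_i)\det Z_{i-1}$. Thus $\frac12\min\{1,w_i\}\le q_i\le\log(1+w_i)$. By AM–GM on the eigenvalues of $Z_t$,

$$\sum_{i\le t}q_i\le\log\frac{\det Z_t}{\lambda^d}\le\Gamma_t.\tag{14}$$

(b) Let $F(y)=\cosh\|y\|_2=\sum_{n\ge0}\|y\|_2^{2n}/(2n)!$. For $n\ge1$, the Hessian of $\|y\|_2^{2n}$ is at most $2n(2n-1)\|y\|_2^{2n-2}I$, so $\nabla^2F(y)\preceq F(y)I$.

Let $W$ be a centered random vector with $\|W\|_2\le1$. Then $F(y+sW)\le e^sF(y)$ for $s\in[0,1]$, and Taylor's formula gives

$$\mathbb EF(y+W)\le F(y)\Big(1+\mathbb E\|W\|_2^2\int_0^1(1-s)e^s\,ds\Big)\le F(y)\exp\big(\mathbb E\|W\|_2^2\big).$$

Fix $c\in(0,1/R]$. Apply this inequality conditionally on $\mathcal G_i$, with $y=cZ_i^{-1/2}S_{i-1}$ and $W=cZ_i^{-1/2}p_i\xi_i$. This is allowed because $q_i\le1$. Since $Z_i^{-1}\preceq Z_{i-1}^{-1}$, the process

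$$\cosh\big(c\|S_i\|_{Z_i^{-1}}\big)\exp\Big(-c^2\nu^2\sum_{j\le i}q_j\Big)$$

is a supermartingale starting at $1$. By (14), $\mathbb E\exp(c\|S_t\|_{Z_t^{-1}})\le2\exp(c^2\nu^2\Gamma_t)$.

For a fixed $t$, let $\iota=\log(4t^2/\delta')$ and choose $1/c=\max\{R,\nu\sqrt{\Gamma_t/\iota}\}$. By Markov's inequality, except with probability $\delta'/(2t^2)$,

$$\|S_t\|_{Z_t^{-1}}\le c\nu^2\Gamma_t+\iota/c\le2\nu\sqrt{\Gamma_t\iota}+R\iota.$$

A union bound over $t$ finishes the proof. ∎
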